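# The classification boundary of naïve Bayes with unknown marginal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to universal constant factors, how much signal is needed to separate two equally likely classes from $p$ conditionally independent variables with unknown continuous distributions, given $n\ge2$ training observations per class. Suppose that for at least $m$ variables some score of roughness $k$ on the quantile scale has correlation $\rho\le1/3$ with the label. Error $\varepsilon\le1/8$ is attainable when $\min\{\rho^2,\rho^4n/k,\rho^4(n/k)^4\}$ exceeds a constant multiple of $t/m+n^{-1}\log(1+npt/m^2)$, where $t=\log(1/\varepsilon)$. Below a smaller multiple no classifier can guarantee it. A single classifier built on order statistics attains the boundary without knowing $m$, $k$ or $\rho$. The result extends to dependent variables under a Hölder-type condition. For fixed $n$ we also find the order of the error exponent for every given list of class differences, when their order, signs and measurement scales are unknown.

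**Keywords** Naïve Bayes · Quantile functions · Order statistics · Variable selection · Minimax error

## 1 Introduction

A naïve Bayes classifier reduces a problem with $p$ variables to $p$ univariate comparisons. The user must then decide how flexible each comparison should be and which variables to keep. Gaussian densities, kernel estimates (John and Langley 1995) and discretisation (Yang and Webb 2009) are the usual choices. Redivo et al. (2023) fit linear quantile functions to the order statistics and screen the variables with a two-sample test. None of these methods wins on all their data sets. This raises the question of what the best method could achieve when the marginal distributions are unknown.

The answer is known when the classes differ by a shift. Bickel and Levina (2004) and Fan and Fan (2008) analysed the Gaussian independence rule for $p\gg n$. Ingster et al. (2009) and Jin (2009) located the boundary between possible and impossible classification for sparse Gaussian shifts, and Moryoussef and Kipnis (2026) treated several classes.

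For general marginals, the results we know give sufficient conditions only. Hall et al. (2009) and Hennig and Viroli (2016) proved consistency of componentwise median and quantile classifiers. Roy et al. (2022) and Ray Choudhury et al. (2023) obtained vanishing error at fixed $n$ from componentwise energy and Cramér–von Mises type distances. Bleakley and Ramdas (2026) studied how to beat chance with one example per class. The closest minimax theory is that of Gerber and Polyanskiy (2024), which concerns a single pair of distributions and many test observations.

This paper gives upper and lower bounds on the minimax error that match up to universal constants in the signal, for all $n\ge2$ and all $p$. Three findings stand out.

- Ignorance of the marginals adds a new regime when the classes differ on a quantile scale finer than $1/n$.
- Adaptation to smoothness and sparsity costs only a constant. In nonparametric testing, by contrast, unknown smoothness costs an iterated logarithm (Spokoiny 1996).
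- Within the four-parameter family of Redivo et al. (2023), with bounded parameters, knowing the family does not change the order of the boundary.

The upper bound rests on a label smoother whose expectation is an exact nonnegative quadratic form, so that no bias accumulates over the variables.

Section 2 introduces the smoother. Section 3 contains the classifier and the main theorems, Sect. 4 works out two examples, and Sect. 5 discusses what remains open. Proofs are in the Appendix. The letters $c$ and $C$ denote positive constants that may change from line to line and are universal unless stated otherwise.

## 2 Class contrasts on the quantile scale

Let the label $Y$ be uniform on $\{-1,+1\}$, and let a variable $X$ have continuous distribution functions $F^+$ and $F^-$ in the two classes. Put $H=(F^++F^-)/2$, let $Q$ be the quantile function of $H$, and define

$$D(u)=\tfrac12\{F^+(Q(u))-F^-(Q(u))\}.\tag{1}$$

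Both functions $F^\pm(Q(u))=u\pm D(u)$ are nondecreasing, and $D(0)=D(1)=0$. Hence $d=D'$ exists almost everywhere, with $|d|\le1$ and $\int_0^1d=0$. We call $d$ the *contrast*; it is familiar from rank tests (Behnen and Neuhaus 1989). In class $y$ the variable $U=H(X)$ has density $1+yd$, and $Q$ is a nuisance parameter.

Write $\|\cdot\|$ for the norm of $L^2(0,1)$. For an integer $k\ge1$ set

$$\rho_k(d)=\sup\Big\{\int_0^1\phi\,d\;:\;\|\phi\|\le1,\ \|\phi'\|\le2\pi k\Big\},\qquad\omega=\|D\|,\tag{2}$$

where $\phi$ is absolutely continuous. Thus $\rho_k$ is the largest correlation between $Y$ and a standardised score $\phi(U)$ of roughness $k$, which loosely means a score with $k$ oscillations. As $k$ grows, $\rho_k$ increases to $\|d\|$, which is equivalent to the Hellinger distance between the classes. The quantity $4\omega^2=\int(F^+-F^-)^2dH$ is their Cramér–von Mises distance.

### 2.1 Smoothing the labels along the order statistics

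From a block of training data we generate labelled points on the circle $\mathbb R/\mathbb Z$ as follows. Draw a fair label $\eta$, take an unused observation $X$ of class $\eta$, draw a fair sign $\sigma$, and place the point at $V=\sigma H(X)/2$. The pairs $(V,\eta)$ are IID, $V$ is uniform, and $E[\eta\mid V]=d(2|V|)$.

The cyclic order of the points is observable although $H$ is not. The points with positive sign come first, in increasing order of $X$, and those with negative sign follow in decreasing order.

Take $M\ge4$ points, number them cyclically modulo $M$, and fix $\tau\in[1/M,1]$. With the convention $0^0=1$, define

$$A_i=\tau\sum_{r=1}^{M-1}(1-\tau)^{r-1}\eta_{i-r},\qquad S=\sum_{i=1}^M\eta_iA_i.\tag{3}$$

To score a new observation with unknown label $Y_0$, give it a fair sign and insert it among $M-1$ labelled points. Let $T$ be the value of $A_i$ at its position.

The quantity $A_i$ is a smoother of concomitants in the sense of Yang (1981). For $\tau=1$, $S$ is equivalent to a circular version of the runs statistic of Wald and Wolfowitz (1940).

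### 2.2 Finite-sample results

The random labels make the expectations exactly quadratic in $d$. The circle removes a boundary term that would be linear in $d$.

**Lemma 1** *There is a number $\mu=\mu_\tau(d)$ such that $E[S]=M\mu$ and $E[T\mid Y_0=y]=y\mu$ for $y=\pm1$. For every $k$,*

$$\mu\ge c\,\min(1,M\tau/k)^2\rho_k(d)^2\qquad\text{and}\qquad\mu\ge c\,\omega^2.$$

The geometric weights allow the fluctuations to be bounded by the mean, whatever $d$ is.

**Lemma 2** *For $|\lambda|\le1/288$ and $y=\pm1$,*

$$\log Ee^{\lambda(S-M\mu)}\le C\lambda^2M(\mu+\tau),\qquad\log E[e^{\lambda(yT-\mu)}\mid Y_0=y]\le C\lambda^2(\mu+\tau).$$

The next lemma limits what ranks can reveal. Its first part is the formula of Hoeffding (1951).

**Lemma 3** *Consider $r$ independent observations with given labels, and let $y_{(i)}$ be the label of the one with rank $i$. Relative to the uniform law, the rank vector has density*

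$$\sum_{W\subseteq\{1,\dots,r\}}c_W\prod_{i\in W}y_{(i)},\qquad c_W=E\prod_{i\in W}d(U_{(i)}),$$

*where the $U_{(i)}$ are uniform order statistics. If $|W|\ge2$, then $|c_W|\le4r^2\|D\|_\infty^2$ and $|c_W|\le(2r)^{r+1}\omega^2$.*

## 3 Application to supervised classification

Now let $\mathbf X=(X_1,\dots,X_p)$ have continuous marginals in each class, with contrasts $d_1,\dots,d_p$. We observe $n$ independent training vectors from each class and an independent new vector with a fair label $Y_0$. The *error* of a classifier is $\Pr(\hat Y\ne Y_0)$, taken over all the data and any randomisation.

We allow dependence through the following condition. For some $\Lambda\ge1$, in each class and for all $g_j\ge0$,

$$E\prod_jg_j(X_j)\le\prod_j\{Eg_j(X_j)^\Lambda\}^{1/\Lambda}.\tag{4}$$

The naïve Bayes model has $\Lambda=1$. By Hölder's inequality, (4) also holds for independent groups of at most $\Lambda$ variables. It holds for Gaussian copulas whose correlation matrices have largest eigenvalue at most $\Lambda$ (Chen et al. 2015, Theorem 1).

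### 3.1 The classifier

The naïve Bayes log-odds are $2\sum_j\operatorname{artanh}d_j(U_j)$. We replace each term by the score $T$ of Sect. 2.1, with independent random labels and signs for each variable. Put $\Psi(g,v)=g^2/(g+v)$.

For $n\ge12$, take three disjoint blocks of $M=\lfloor n/3\rfloor$ training vectors per class. Let $\tau$ range over the powers of two in $[1/M,1]$ and $h$ over those in $[1,M]$.

1. **Screening.** Compute $S_j(\tau)$ from the first block. The candidates are the pairs $(\tau,J)$ where $J$ is either $\{1,\dots,p\}$ or a nonempty set $\{j:S_j(\tau)\ge h\}$.
2. **Tuning.** Compute the same statistics $S'_j(\tau)$ from the second block. Choose the candidate that maximises $\Psi(\max(\hat g,0),\tau|J|)$, where $\hat g=M^{-1}\sum_{j\in J}S'_j(\tau)$.
3. **Prediction.** Compute $T_j(\tau)$ from the third block and return the sign of $\sum_{j\in J}T_j(\tau)$.

For $2\le n<12$, perform only step 3, with $M=4$, $\tau=1$ and all the variables. Two observations per class suffice for this, because $T$ does not depend on the data when the three random labels agree. The total cost is $O(pn\log n)$ operations.

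### 3.2 The minimax error

Let $\mathcal P(m,k,\rho,\Lambda)$ be the set of models that satisfy (4) and have $\rho_k(d_j)\ge\rho$ for at least $m$ variables. The other contrasts and all the pooled quantile functions are unrestricted. Define

$$I=\min\Big\{\rho^2,\ \rho^4\,\frac nk,\ \rho^4\Big(\frac nk\Big)^4\Big\},\qquad\mathcal E_a=mI\,\min\Big\{1,\frac mp\,e^{anI}\Big\}.\tag{5}$$

**Theorem 1** *For all $n\ge2$, $1\le m\le p$, $k\ge1$, $0<\rho\le1$ and $\Lambda\ge1$, the error of the classifier of Sect. 3.1 on $\mathcal P(m,k,\rho,\Lambda)$ is at most*

$$C\exp(-c\,\mathcal E_c/\Lambda).\tag{6}$$

For the converse we first show that nothing beyond the ranks is of use. The Ramsey argument is adapted from the study of comparison trees (Moran et al. 1985).

**Lemma 4** *Assume independent variables, and fix finitely many lists $(d_1,\dots,d_p)$, a classifier and $\delta>0$. There are pooled quantile functions $Q_1,\dots,Q_p$ and a randomised classifier using only the within-variable ranks such that, for every list, the two errors differ by at most $\delta$.*

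**Theorem 2** *Suppose in addition that $\rho\le1/3$ and $\Lambda\le m$. Every classifier, even one that knows $(m,k,\rho,\Lambda)$, has worst-case error on $\mathcal P(m,k,\rho,\Lambda)$ at least*

$$\max\Big\{\tfrac14\exp(-C\mathcal E_C/\Lambda),\ \tfrac12-\sqrt{C\mathcal E_C/\Lambda}\Big\}.\tag{7}$$

Together the two theorems give the classification boundary.

**Corollary 1** *Under the conditions of Theorem 2, let $0<\varepsilon\le1/8$, $t=\Lambda\log(1/\varepsilon)$ and*

$$I^*=\frac tm+\frac1n\log\Big(1+\frac{npt}{m^2}\Big).\tag{8}$$

*If $I\ge CI^*$, the classifier of Sect. 3.1 has error at most $\varepsilon$. If $I\le cI^*$, every classifier has worst-case error greater than $\varepsilon$.*

The logarithm in (8) is the cost of not knowing which variables matter. It resembles the factor $\log(1+p/m^2)$ of sparse detection (Collier et al. 2017), but the change of regime occurs at $m\asymp\sqrt{npt}$. For larger $m$, the proof attains the boundary without any screening.

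In (5), the first term of $I$ is the information available when the distributions are known. The second reflects the cost of learning the contrast. The third is active when $k>n$, and it is the cost of not knowing the $Q_j$.

To see the last point, let $k>n$, $m=p$ and $\Lambda=1$, and suppose the $Q_j$ are known. For each variable generate $n$ labelled points, add $k-n$ uniform points with label zero, and take $\tau=1$. The computation in Lemma 1 gives $E[yT\mid Y_0=y]\ge c\rho^2n/k$, while $E[T^2\mid Y_0=y]=n/k$. Chernoff's bound then gives error at most $\exp(-cp\rho^4n/k)$. This exponent exceeds the one in (7) by a factor of order $(k/n)^3$.

### 3.3 A fixed number of training observations

When $n$ is fixed, no worst case over the shape of the contrasts is needed.

**Theorem 3** *Let $n\ge2$, let the variables be independent within each class, and let $d_1,\dots,d_p$ be arbitrary contrasts. Put*

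$$\Omega=\frac1p\Big(\sum_{j=1}^p\omega_j^2\Big)^2.$$

*The classifier of Sect. 3.1 has error at most $Ce^{-c\Omega}$. Conversely, for every classifier there are a permutation $\pi$, signs $\epsilon_j$ and pooled quantile functions for which the contrasts $\epsilon_jd_{\pi(j)}$ give error at least $c_ne^{-C_n\Omega}$. Here $c_n$ and $C_n$ depend only on $n$.*

Thus, at fixed $n$, vanishing error can be guaranteed over these rearrangements if and only if the sum of the Cramér–von Mises distances grows faster than $\sqrt p$.

The condition $n\ge2$ cannot be dropped. Let $F$ be uniform on $(0,1)$ and let $G$ have density $1+P_3(2u-1)$, where $P_3$ is the Legendre polynomial. Two draws from $F$ and one from $G$ have uniformly distributed ranks. So for $n=1$ the ranks cannot distinguish $(F^+,F^-,Y_0)=(F,G,+1)$ from $(G,F,-1)$. By Lemma 4 the worst-case error is at least $1/4$ for every $p$.

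## 4 Examples

### 4.1 Smooth contrasts

**Corollary 2** *Let $s\ge1$ be an integer, $n\ge2$ and $\Lambda\le m$. Consider the models satisfying (4) in which at least $m$ variables have $\|d_j\|\ge\rho$ and $\|d_j^{(s)}\|\le1$. For $\rho$ below a constant depending on $s$, the bounds (6) and (7) and Corollary 1 hold with*

$$I=\min\{\rho^2,\ n\rho^{4+1/s},\ n^4\rho^{4+4/s}\}$$

*and with constants depending on $s$.*

For $m=p$, $\Lambda=1$, fixed $\varepsilon$ and large $p$, the critical separation is therefore as follows.

| Number of variables | Order of the critical $\rho^2$ |
|---|---|
| $p\le n^{2s/(2s+1)}$ | $p^{-1}$ |
| $n^{2s/(2s+1)}\le p\le n^{4s}$ | $(np)^{-2s/(4s+1)}$ |
| $p\ge n^{4s}$ | $(n^4p)^{-s/(2s+2)}$ |

The middle row parallels the trade-off of Gerber and Polyanskiy (2024), with $p$ in the role of the test sample size. The resolution used there is $k\asymp(np)^{1/(4s+1)}$. It grows with the number of variables and exceeds the resolution $n^{1/(2s+1)}$ that is best for estimating one marginal density.

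### 4.2 The flattened generalised logistic distribution

Redivo et al. (2023) use the quantile function

$$Q(u;\boldsymbol\theta)=\theta_0+\theta_1u+\theta_2\log u-\theta_3\log(1-u).$$

Let $\Theta$ be a bounded set of parameters for which it is strictly increasing. Assume that $\Theta$ contains the standard logistic laws with location in $[-1/2,1/2]$.

**Corollary 3** *Let $n\ge2$, $\Lambda\le m$ and $0<\delta\le1$. Consider the models satisfying (4) whose marginals all have parameters in $\Theta$, with $|\boldsymbol\theta_j^+-\boldsymbol\theta_j^-|\ge\delta$ for at least $m$ variables. Then (6), (7) and Corollary 1 hold with $I=\min(\delta^2,n\delta^4)$ and with constants depending on $\Theta$.*

The lower bound covers classifiers that know the family, whereas the classifier attaining the upper bound does not use it.

## 5 Concluding remarks

Formulas (5) and (8) describe how sample size, dimension, sparsity, dependence and the roughness of the class differences together determine whether classification is possible. They indicate that the flexibility of the marginal fits should be tuned for all the variables jointly, as in step 2 of the classifier.

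The results have limits. The constants are not sharp, and we have not assessed the classifier numerically. The lower bound for $k>n$ uses very irregular quantile functions, and the rates under intermediate regularity are open. So are the extensions to unbalanced samples and to many classes.

## Appendix

### Proof of Lemma 1

Write $d(u)=\sum_{l\ge1}a_l\sqrt2\cos(\pi lu)$, and let $\tilde d(v)=d(2|v|)$ on the circle. Suppose the arc from one point to another has length $x$. Each of the other $M-2$ points falls in it with probability $x$, so the expected weight of the pair in (3) is $\tau(1-\tau x)^{M-2}$. With $f(x)=\tau(M-1)(1-\tau x)^{M-2}$, this gives

$$E[T\mid V_0=v,Y_0]=\int_0^1\tilde d(v-x)f(x)\,dx.$$

This function of $v$ integrates to zero, and $V_0$ has density $1+y\tilde d$ in class $y$. Hence $E[T\mid Y_0=y]=y\mu$, where

$$\mu=\sum_la_l^2\gamma_l,\qquad\gamma_l=\int_0^1f(x)\cos(2\pi lx)\,dx.$$

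When $Y_0$ is fair the $M$ points are IID, so $E[S]=M\,E[Y_0T]=M\mu$.

Two integrations by parts give

$$\gamma_l=(2\pi l)^{-2}\int_0^1f''(x)\{1-\cos(2\pi lx)\}\,dx.$$

Put $b=M\tau\ge1$. The function $f''(x)=\tau^3(M-1)(M-2)(M-3)(1-\tau x)^{M-4}$ is nonnegative, and it is at least $cb^3$ for $x\le1/(2b)$. Since $1-\sin(z)/z\ge c\min(1,z^2)$, we obtain $\gamma_l\ge c\min(1,b^2/l^2)$.

The bound $\mu\ge c\omega^2$ follows from $\omega^2=\sum_la_l^2/(\pi l)^2$. For the other bound, the cosine coefficients of any $\phi$ in (2) satisfy $\sum_l\phi_l^2\max(1,l^2/k^2)\le5$. By Cauchy–Schwarz, $\rho_k^2\le5\sum_la_l^2\min(1,k^2/l^2)$. It remains to note that $\min(1,b/l)\ge\min(1,b/k)\min(1,k/l)$. ∎

### Proof of Lemma 2

We start with a deterministic inequality. Let $|\cdot|_2$ be the Euclidean norm over $i=1,\dots,M$, and put

$$G_i=\tau\sum_{r\ge1}(1-\tau)^{r-1}\eta_{i-r},\qquad R=\sum_i\eta_iG_i,\qquad Z=S+4M\tau.$$

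Squaring $G_{i+1}=(1-\tau)G_i+\tau\eta_i$ and summing around the circle gives

$$(2-\tau)|G|_2^2=2(1-\tau)R+M\tau.$$

For $\tau\le1/2$ this implies $R\ge-2M\tau$. For $\tau>1/2$ the same bound follows from $R\ge-M$. Therefore $|G|_2^2\le2(R+3M\tau)$.

The sum of the first $q$ terms of $G_i$ is $A_i^{(q)}=G_i-(1-\tau)^qG_{i-q}$. Taking $q=M$ gives $\beta G_i=A_i+\tau(1-\tau)^{M-1}\eta_i$, where $\beta=1-(1-\tau)^M\in[1/2,1]$. So $\beta R\le S+M\tau$, and $|G|_2^2\le4\beta(R+3M\tau)\le4Z$. Consequently

$$|A^{(q)}|_2^2\le16Z\quad\text{for every }q.\tag{9}$$

Let $B_i$ be defined like $A_i$ with the orientation reversed. Reversal leaves $S$ unchanged, so $|B|_2^2\le16Z$ as well.

Let $S^{(i)}$ be the statistic computed without point $i$, with the same $\tau$. The deletion removes the pairs that contain $i$ and shortens the arcs that pass through it. Thus

$$S-S^{(i)}=\eta_iA_i+\eta_iB_i-\tau\sum_{r=1}^{M-2}(1-\tau)^{r-1}\eta_{i+r}A_i^{(M-1-r)}.$$

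Hence $|S-S^{(i)}|\le3$. By (9) and Minkowski's inequality, $\sum_i(S-S^{(i)})^2\le144Z$.

We now use the modified logarithmic Sobolev inequality (Boucheron et al. 2013, Theorem 6.6). It states that if $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th, then for all real $\lambda$

$$\lambda E[Ze^{\lambda Z}]-E[e^{\lambda Z}]\log E[e^{\lambda Z}]\le\sum_iE[e^{\lambda Z}\varphi(-\lambda(Z-Z_i))],$$

where $\varphi(x)=e^x-1-x$. Take $Z_i=S^{(i)}+4M\tau$ and use $\varphi(x)\le x^2$ for $|x|\le1$. For $\kappa(\lambda)=\log Ee^{\lambda Z}$ and $0<|\lambda|\le1/288$ we get $(\kappa/\lambda)'\le144\kappa'$.

Integrating from zero gives $\kappa(\lambda)\le\lambda E[Z]/(1-144\lambda)$ for either sign of $\lambda$. So $\kappa(\lambda)-\lambda E[Z]\le288\lambda^2M(\mu+4\tau)$, which is the first claim.

For the second claim, exchangeability and (9) give $E[T^2\mid Y_0=y]\le2E[T^2]\le32(\mu+4\tau)$. Now use $|T|\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$. ∎

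### Proof of Lemma 3

The density equals $E\prod_i\{1+y_{(i)}d(U_{(i)})\}$, and expanding the product gives the formula.

Let $w=|W|$. Fix the order statistics $v_1<\dots<v_{r-w}$ whose indices lie outside $W$, and put $v_0=0$ and $v_{r-w+1}=1$. Let $w_l$ be the number of indices of $W$ between $v_l$ and $v_{l+1}$. Integrating out the coordinates in $W$ gives

$$c_W=r!\int_{v_1<\dots<v_{r-w}}\prod_{l=0}^{r-w}\frac{\{D(v_{l+1})-D(v_l)\}^{w_l}}{w_l!}\,dv.$$

Since $D(0)=D(1)=0$, it follows that $|c_W|\le E\{2r\max_{i\le r}|D(U_i)|\}^w$ for IID uniform $U_i$. Combined with $|c_W|\le1$, this gives the first bound. The second follows from $\max_i|D(U_i)|^w\le\sum_iD(U_i)^2$. ∎

### Proof of Theorem 1

*Step 1: sums over variables.* Applied to one observation vector at a time, (4) extends to functions $g_j$ of the $j$th coordinates of several independent vectors with fixed labels. The randomisation for variable $j$ may be included, since it is independent across $j$. So for any such functions $\xi_j$,

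$$E\exp\Big(\Lambda^{-1}\sum_j\xi_j\Big)\le\prod_j(Ee^{\xi_j})^{1/\Lambda}.\tag{10}$$

For a fixed pair $(\tau,J)$ write $\mu_j=\mu_\tau(d_j)$, $g=\sum_{j\in J}\mu_j$ and $v=\tau|J|$. Lemma 2, (10) and Chernoff's bound give, for $x>0$,

$$\Pr\Big(Y_0\sum_{j\in J}T_j\le0\Big)\le e^{-c\Psi(g,v)/\Lambda},\qquad\Pr(|\hat g-g|\ge x)\le2\exp\Big\{-\frac{cMx^2}{\Lambda(g+v+x)}\Big\}.\tag{11}$$

For a single variable these hold with $\Lambda=1$.

*Step 2: tuning.* Condition on the first block, and let $\Psi^*$ be the largest value of $\Psi(g,v)$ among the candidates. We claim that the conditional error is at most

$$C\exp(-c\Psi^*/\Lambda).\tag{12}$$

For $n<12$ this is (11). Otherwise we may assume $\Psi^*\ge\Lambda$. The function $\Psi$ increases in $g$ and satisfies $\Psi(g/2,v)\ge\Psi(g,v)/4$. By (11), the best candidate has estimated criterion at least $\Psi^*/4$, except with probability $2e^{-cM\Psi^*/\Lambda}$.

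Consider a candidate with $\Psi(g,v)<\Psi^*/16$, and let $g'$ solve $\Psi(g',v)=\Psi^*/4$. Then $g<g'/2$, so (11) with $x=g'/2$ gives $\Pr(\hat g\ge g')\le2e^{-cM\Psi^*/\Lambda}$.

There are at most $C\log^2M$ candidates. The selected one therefore has $\Psi\ge\Psi^*/16$, except with probability

$$C(\log^2M)\,e^{-cM\Psi^*/\Lambda}\le Ce^{-c\Psi^*/\Lambda}.$$

The third block and the new vector are independent of the selection, so (11) proves (12).

*Step 3: a good candidate.* Take the smallest available $\tau$ with $M\tau\ge\min(k,M)$. Then $M\tau\le4\min(k,M)$. By Lemma 1, $m$ variables have

$$\mu_j\ge\mu:=c\rho^2\min(1,M/k)^2.$$

Put $\psi=\Psi(\mu,\tau)$. Treating $k\le M$ and $k>M$ separately, and using $M\ge n/4$, we get $\psi\ge cI$.

All the $\mu_j$ are nonnegative, so the full set of variables gives $\Psi^*\ge\Psi(m\mu,p\tau)\ge m^2\psi/p$. This proves (6) when $M\psi\le C_1$, for any fixed large $C_1$, because $nI$ is then bounded. That case includes $n<12$.

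Suppose $M\psi>C_1$. Since $\mu\ge\psi$, there is an available threshold $h\in(M\mu/4,M\mu/2]$. By the single-variable form of (11), each of the following events has probability at most $q=2e^{-cM\psi}$:

- a given variable with $\mu_j\ge\mu$ is discarded;
- a given variable with $\mu_j\le\mu/8$ is retained.

Choose $C_1$ so that $q\le1/8$, and apply (10) to the indicators of these events. Except with probability $2e^{-m/(4\Lambda)}$, the retained set contains $r\ge m/2$ variables with $\mu_j>\mu/8$ and at most $2qp+m$ others. In that case

$$\Psi^*\ge\frac{r^2\psi}{64(r+2qp+m)}\ge\frac{c\,m^2\psi}{m+qp}\ge c\,\mathcal E_c.$$

Since $\mathcal E_c\le m$, the bound (6) follows from (12). ∎

### Proof of Lemma 4

Let $r=2n+1$. Given a set of $pr$ positive integers, assign its $j$th consecutive run of $r$ elements to variable $j$. For each choice of $p$ rank vectors, arrange the integers accordingly and add independent uniform $(0,1)$ noise. Record the probability that the classifier returns $+1$, rounded to within $\delta/2$. This colours the sets of size $pr$ with finitely many colours.

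By Ramsey's theorem there is an infinite set whose subsets of size $pr$ all have the same colour. That colour defines a randomised rank classifier.

Take $p$ consecutive runs $a_{j1}<\dots<a_{jN}$ from this set, and let $Q_j$ map $((l-1)/N,l/N]$ linearly onto $(a_{jl},a_{jl}+1]$. Suppose first that each $d_j$ is constant on these $N$ cells. Given the cells occupied, the fractional parts of the data are independent and uniform. Whenever no two observations of a variable share a cell, the two classifiers then return $+1$ with conditional probabilities within $\delta/2$.

As $N\to\infty$, the probability of a shared cell tends to zero. So does the total variation error caused by replacing each $d_j$ with its cell averages. ∎

### Proof of Theorem 2

Steps 1–4 treat independent variables. By Lemma 4 it suffices to bound the average error of rank classifiers under a finitely supported prior.

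*Step 1: reduction to one variable.* Let $E_0$ denote expectation for the data of an uninformative variable, whose law does not depend on $Y_0$. Suppose an informative variable is drawn from a prior, and write the density of its data relative to that law as $L+y\Gamma$ when $Y_0=y$. Assume that $|\Gamma|\le L/2$ and

$$E_0[\Gamma^2/L]\le CI,\qquad E_0[L^2]\le Ce^{CnI},\qquad E_0[\Gamma^2]\le CIe^{CnI}.\tag{13}$$

Form $m$ groups of $b=\lfloor p/m\rfloor$ variables. Independently in each group, make one uniformly chosen variable informative. All other variables are uninformative. A group has density $\bar L+y\bar\Gamma$, where bars denote averages over the group. Put $\Delta=E_0[\bar\Gamma^2/\bar L]\le1/4$.

By convexity, $\bar\Gamma^2/\bar L\le b^{-1}\sum_j\Gamma_j^2/L_j$, so $\Delta\le CI$. Splitting according to whether $\bar L\ge1/2$ also gives

$$\frac{\bar\Gamma^2}{\bar L}\le2\bar\Gamma^2+\frac1b\sum_j\frac{\Gamma_j^2}{L_j}\,\mathbf 1\Big\{\frac1b\sum_{i\ne j}L_i<\frac12\Big\}.$$

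Each indicator is independent of variable $j$. For $b\ge4$, Chebyshev's inequality bounds its mean by $16E_0[L^2]/b$. Also $E_0[\Gamma]=0$, so $E_0[\bar\Gamma^2]=E_0[\Gamma^2]/b$. Hence $\Delta\le CIe^{CnI}/b$, and for $b<4$ this already follows from $\Delta\le CI$. The two bounds together give $m\Delta\le C\mathcal E_C$.

The Hellinger affinity between $y=+1$ and $y=-1$ for one group is $E_0(\bar L^2-\bar\Gamma^2)^{1/2}\ge1-\Delta$. The affinity $\alpha$ for all the data is thus at least $e^{-2m\Delta}$. Any rule has average error at least $\{1-(1-\alpha^2)^{1/2}\}/2$, which gives (7).

*Step 2: the prior.* We use random signs, as is customary in minimax testing (Ingster and Suslina 2003). Let $K=\min(k,n)$, $q=\lfloor k/K\rfloor$ and $\chi(u)=\sqrt2\sin(2\pi u)$. With independent fair signs $\epsilon_1,\dots,\epsilon_K$, set

$$d(u)=\rho\,\epsilon_{\lceil Ku\rceil}\,\chi(Kqu).$$

The choice $\phi=d/\rho$ shows that $\rho_k(d)\ge\rho$. From here on we use only that $\chi$ has period one, $\int_0^1\chi=0$, $\|\chi\|=1$ and $\rho\|\chi\|_\infty\le1/2$. The last property gives $|\Gamma|\le L/2$.

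To verify (13), replace the two training sizes by independent Poisson variables of mean $n$. Their law depends on neither $d$ nor $y$. Both are at least $n$ with probability at least $1/4$, and on that event random subsampling recovers the original experiment. The three functions of $(L,\Gamma)$ in (13) are nonnegative and convex. By Jensen's inequality it suffices to prove (13) in the Poisson experiment, where we may also reveal more than the ranks. Given the cell containing the new observation, the $K$ cells are independent.

*Step 3: the case $k\le n$.* Reveal all the values $U_i$, and let $Y_i$ be the training labels. For one cell put $\Pi^\pm=\prod_i\{1\pm Y_i\rho\chi(kU_i)\}$, the product running over its training points. Let $x=2n\rho^2/k$. The Poisson product formula gives

$$E_0[(\Pi^\pm)^2]=e^x,\qquad E_0[\Pi^+\Pi^-]=e^{-x},\qquad E_0[(\Pi^+\Pi^-)^{1/2}]\ge e^{-x}.$$

Here $L$ is the product of $(\Pi^++\Pi^-)/2$ over the cells. To obtain $\Gamma$, replace the factor for the cell containing $U_0$ by $\rho\chi(kU_0)(\Pi^+-\Pi^-)/2$. Therefore

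$$E_0[L^2]=\cosh^kx\le e^{k\min(x,x^2)}\le e^{4nI},\qquad E_0[\Gamma^2]=\rho^2\tanh(x)\,E_0[L^2]\le2Ie^{4nI},$$

$$E_0[\Gamma^2/L]\le\rho^2E_0\big(\sqrt{\Pi^+}-\sqrt{\Pi^-}\big)^2\le2\rho^2(1-e^{-x})\le4I.$$

*Step 4: the case $k>n$.* Reveal, for each cell, only the ordered list of its labels and the place of the new observation if it is there. After rescaling, a cell has contrast $\pm\rho\chi(q\,\cdot)$, whose primitive is bounded by $\rho/q\le2I^{1/4}$.

Let the cell contain $r$ points, and write its density as $L_l+y\Gamma_l$. Averaging over the sign removes the odd sets in Lemma 3. Hence

$$|L_l-1|\le C2^rr^2I^{1/2},\qquad|\Gamma_l|\le C2^rr^2I^{1/2},\qquad L_l\ge2^{-r}.$$

The count $r$ is Poisson with mean two, plus one in the cell of the new observation. Since $E_0[L_l]=1$, we get $E_0[L_l^2]\le1+CI$, $E_0[\Gamma_l^2]\le CI$ and $E_0[\Gamma_l^2/L_l]\le CI$. Only the cell of the new observation has $\Gamma_l\ne0$. Multiplying over the $n$ cells gives (13).

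*Step 5: general $\Lambda$.* Put $\ell=\lfloor\Lambda\rfloor$, $p'=\lceil p/\ell\rceil$ and $m'=\min(p',\lceil m/\ell\rceil+1)$. Take the construction above for $(p',m')$ and repeat each variable $\ell$ times, truncating the last repetition to leave $p$ variables. The resulting model satisfies (4) and has at least $m$ informative variables. Since $m'\le3m/\ell$ and $m'/p'\le3m/p$, the value of $\mathcal E_C$ for $(p',m')$ is at most $18\mathcal E_C/\Lambda$. ∎

### Proof of Corollary 1

By (6), the error is at most $\varepsilon$ when $\mathcal E_c/t$ is large enough. By (7), it exceeds $\varepsilon$ when $\mathcal E_C/t$ is small enough. With $z=nI$ and $x=npt/m^2$,

$$\mathcal E_a/t=\min\{mI/t,\ ze^{az}/x\},\qquad(e^{az}-1)/a\le ze^{az}\le e^{(a+1)z}-1.$$

Recall that $(1+x)^b-1$ is at least $bx$ for $b\ge1$ and at most $bx$ for $0\le b\le1$. So both entries of the minimum are large when $I/I^*$ is large, and at least one is small when $I/I^*$ is small. ∎

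### Proof of Theorem 3

By Lemma 1, the full set of variables gives $\Psi^*\ge\Psi(c\sum_j\omega_j^2,p)\ge c\Omega$. The upper bound follows from (12). For the converse, Lemma 4 lets us consider ranks only. We need two observations.

First, for one variable the rank laws under $Y_0=\pm1$ have affinity at least $c_n$. To see this, draw $n+1$ observations from each class. Some ordering of them has probability at least $1/(2n+2)!$, and it contains two adjacent observations of different classes. By exchangeability within classes we may take these to be the two extra observations. On that event the ranks are the same whichever of the two serves as the new observation.

Second, put $w_j=\omega_j^2\le1$, and give a group of $b$ variables random signs and a random order. By Lemma 3, each sign-averaged rank density has the form $1+f_j$, with $E_0[f_j]=0$ and $|f_j|\le C_nw_j$. For either value of $Y_0$, the density of the group therefore has second moment at most

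$$E_\pi\prod_j(1+C_nw_jw_{\pi(j)})=\sum_{l=0}^bC_n^l\,e_l^2\Big/\binom bl\le\exp\Big\{\frac{C_n}b\Big(\sum_jw_j\Big)^2\Big\}.\tag{14}$$

Here $e_l$ is the elementary symmetric polynomial in the $w_j$ of the group. We used $e_l\le(\sum w_j)^l/l!$ and Maclaurin's inequality $e_l/\binom bl\le(\sum w_j/b)^l$.

Let $a$ be a large constant depending on $n$, and let $N=\lfloor a\Omega\rfloor+1$. If $N>p/a$, then $p<a^2\Omega+a$, and the first observation gives total affinity at least $c_ne^{-C_n\Omega}$.

Otherwise, sort the $w_j$ and deal them cyclically into $N$ groups. Each group has at least $p/(2N)$ members and total weight at most $1+N^{-1}\sum_{j\le p}w_j$. The exponent in (14) is then at most $C_n(4\Omega/N+4N/p)\le8C_n/a$. For large $a$, both laws of a group are within total variation $1/4$ of the uniform law, so their affinity is at least $1/2$. Randomising the groups independently gives total affinity at least $2^{-N}$.

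In both cases the average error is at least a quarter of the squared affinity. ∎

### Proof of Corollary 2

The Sobolev interpolation inequality on $(0,1)$ states that

$$\|d'\|\le C_s\big(\|d\|+\|d\|^{1-1/s}\|d^{(s)}\|^{1/s}\big).$$

Taking $\phi=d/\|d\|$ gives $\rho_k(d)\ge\rho$ for $k=\lceil C_s\rho^{-1/s}\rceil$, so Theorem 1 applies.

For the lower bound, repeat the proof of Theorem 2 with a smooth periodic $\chi$ that vanishes near the integers, and with $k=\lfloor c_s\rho^{-1/s}\rfloor$. Then $\|d\|=\rho$ and $\|d^{(s)}\|\le\rho k^s\|\chi^{(s)}\|\le1$. ∎

### Proof of Corollary 3

The score $\phi(u)=-\omega^{-1}\int_0^uD$ shows that $\rho_1(d)\ge\omega$. Let $Q^\pm$ be the two class quantile functions. Since $dH\ge dF^+/2$,

$$8\omega^2\ge\int_0^1\{u-F^-(Q^+(u))\}^2du.$$

On $[1/8,7/8]$ the quantile functions and their derivatives are bounded uniformly over $\Theta$. Hence $|u-F^-(Q^+(u))|\ge c|Q^+(u)-Q^-(u)|$ on $[1/4,3/4]$. The four basis functions are linearly independent there, so $\omega\ge c|\boldsymbol\theta^+-\boldsymbol\theta^-|$. Theorem 1 with $k=1$ gives the upper bound.

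For the lower bound we apply Steps 1 and 5 of the proof of Theorem 2 to the full data. An uninformative variable has the standard logistic density $f_0$. An informative one is shifted by $\epsilon y\delta/2$ in class $y$, where $\epsilon$ is a fair sign. The shifted densities $f_\pm$ satisfy $|\log(f_\pm/f_0)|\le\delta/2$. If $\Pi^\pm$ are the training likelihood ratios for $\epsilon=\pm1$, then

$$L=\frac{\Pi^++\Pi^-}2\cdot\frac{f_++f_-}{2f_0}(X_0),\qquad\Gamma=\frac{\Pi^+-\Pi^-}2\cdot\frac{f_+-f_-}{2f_0}(X_0).$$

Thus $|\Gamma|\le L/2$. The second factor of $L$ lies in $[1/2,2]$, and that of $\Gamma$ is at most $\delta$ in absolute value. Also $E_0(\Pi^\pm-1)^2\le v:=e^{2n\delta^2}-1$. As in Step 3, it follows that

$$E_0[L^2]\le4(1+v),\qquad E_0[\Gamma^2]\le\delta^2v,\qquad E_0[\Gamma^2/L]\le C\delta^2\min(1,v).$$

Since $n\delta^2\le1+nI$, these bounds imply (13). ∎
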